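\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\cal E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}:}
\newcommand{\pf}{\noindent\underline{Proof}: }
\newcommand{\QED}{\hfill Q.E.D.\medskip}

\title{\bf Which log-linear mixtures have the identification property?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Probabilistic record linkage estimates its weights and error rates by fitting a mixture of log-linear models to unlabelled record pairs. A realistic fit requires interactions, but it has not been known in general which interactions leave the mixture identified. We answer this question for any number of classes, each with its own hierarchical interactions, when the variables have enough levels or are continuous. There is a single obstruction. It occurs when two classes each have one interaction, such that every interaction of either class lies inside one of these two. In that case no parameter value is identified. In every other case the parameters are generically and globally unique, up to the class labels. When the classes share their interactions, the criterion is that at least three be maximal, which extends the classical requirement of three conditionally independent variables. With two classes, five levels per variable are enough for graphical models. For interactions of order at most $d$, it is enough to have $4d+1$ levels, and linear growth in $d$ is unavoidable. Binary comparisons are enough when there are at least $2d+2$ of them.
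\end{abstract}

\section{Introduction}

In the theory of Fellegi and Sunter \cite{fs}, a record pair is summarized by a vector of comparison outcomes. The distribution of this vector is a mixture over the matched and the unmatched pairs, and the two components determine both the optimal linkage rule and its error rates. Without clerical reviews, the components must be recovered from the mixture alone. This is usually done by assuming that the outcomes are independent within each class. The assumption is often wrong, and log-linear models with interactions have long been proposed in its place \cite{winkler,thibaudeau,lr}. The interactions may differ between the classes, and there may be further classes, such as pairs of distinct members of one household.

Dasylva, Goussanou, Ajavon and Abousaleh \cite{dgaa} single out the identification of these models as a central obstacle to automated linkage in official statistics. An analyst who adds interactions has no general way of knowing whether the data still determine the parameters. Comparing the numbers of parameters and cells does not settle the matter \cite{goodman,fienberg}. Those authors go around the obstacle by modelling the number of neighbours of a record, an approach that is developed further in \cite{dgn}. Here we return to the log-linear mixtures and determine which of them are identified.

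Previous results on global uniqueness mostly rest on some remaining conditional independence. Kruskal's theorem \cite{kruskal} covers three independent variables, and Hall and Zhou \cite{hz} treat continuous variables. Allman, Matias and Rhodes \cite{amr} extend the method to many latent structures, and Bowers and Culpepper \cite{bc} study independent blocks of dependent variables. There are also results for mixtures of Markov chains \cite{ks} and of tree models \cite{ahhk}. Other work concerns {\it local} identification. Stanghellini and Vantaggi \cite{sv} analyse graphical models with one hidden binary variable, Mont\'ufar and Morton \cite{mm} give conditions under which mixtures of a common hierarchical model have the expected dimension, and Miao, Chen and Dobra \cite{mcd} give conditions for Ising mixtures. We know of no earlier necessary and sufficient condition for arbitrary hierarchical interactions.

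We give such a condition, for global uniqueness and for any number of classes. It can be read off the lists of interactions, two classes at a time, and it applies to models with no conditional independence at all. Necessity holds without restriction. Sufficiency needs a lower bound on the numbers of levels, since otherwise the parameters may outnumber the cells. In record linkage, many levels arise from graded string comparisons and value-specific agreements. For two classes we obtain small bounds, and a separate result for binary comparisons.

The proof of the main theorem has two steps. The first establishes local identification by degenerating the model, one interaction at a time. For a main effect, this is a form of the induction of Abo, Ottaviani and Peterson \cite{aop}, and it is related to Draisma's tropical method \cite{draisma}. The new point is to carry it out for an interaction of any order. The second step shows that one extra level turns local into global identification. Passages from local to global uniqueness are known for other decompositions \cite{co,mame}, and we give a direct argument adapted to hierarchical models.

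Section~\ref{sec:notation} sets up the model and defines the obstruction. Section~\ref{sec:id} states the results, Section~\ref{sec:examples} applies them to linkage models, and Section~\ref{sec:conclusion} lists what remains open. The proofs make up the supplementary material.

\section{Notation and assumptions}\label{sec:notation}

\head{Notation} A comparison vector $\bg=(\gamma_1,\ldots,\gamma_K)$ is a cell of the table $\Gamma=\Gamma_1\times\cdots\times\Gamma_K$, where $\Gamma_k$ has $r_k\geq2$ levels. For a subset $F$ of $[K]=\{1,\ldots,K\}$, we write $\bg_F$ for the corresponding subvector and $\Gamma_F$ for its range. A {\it family} $\D$ is a collection of subsets of $[K]$ that contains every subset of each of its members. The members are the {\it interactions}, and the maximal ones are the {\it generators}. Let $L(\D)$ be the linear space of functions on $\Gamma$ of the form $\sum_{F\in\D}f_F(\bg_F)$. A family is {\it graphical} if every minimal set outside it has two elements.

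\head{Log-linear mixture} There are $G\geq2$ classes. Class $g$ has a family $\D_g$, which contains all the main effects $\{k\}$. The model is
\begin{equation}\label{eq:model}
P(\bg)=\sum_{g=1}^G p_g(\bg),\qquad p_g=\exp(\theta_g),\qquad \theta_g\in L(\D_g).
\end{equation}
The mixing proportion of class $g$ is $\alpha_g=\sum_{\bg}p_g(\bg)$, and its distribution is $p_g/\alpha_g$. When $G=2$, these distributions give the m-probabilities and the u-probabilities. A constant factor common to all classes has no bearing on uniqueness, so we omit the constraint $\sum_g\alpha_g=1$. The parameter $\bt=(\theta_1,\ldots,\theta_G)$ then ranges over the linear space $\Theta=\prod_gL(\D_g)$. We let $d$ be the largest size of an interaction in any class.

\head{Relabellings} Classes with the same family can exchange their labels. Let $S_g$ be the set of variables that belong to every generator of $\D_g$; it is usually empty. These variables divide class $g$ into strata with unrelated parameters, so the exchange may be made separately in each stratum. Accordingly, $\bt'$ is a {\it relabelling} of $\bt$ if there are permutations $\sigma_{\bg}$ of the classes such that
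$$\theta_g'(\bg)=\theta_{\sigma_{\bg}(g)}(\bg),\qquad \D_{\sigma_{\bg}(g)}=\D_g,$$
and $\sigma_{\bg}(g)$ depends on $\bg$ only through $\bg_{S_g}$. A relabelling always belongs to $\Theta$ and gives the same $P$. If the families are distinct, the only relabelling of $\bt$ is $\bt$ itself.

\head{Identification} A statement holds {\it generically} if it holds outside a closed subset of $\Theta$ of Lebesgue measure zero. A value $\bt$ is {\it identified} if every $\bt'\in\Theta$ that gives the same $P$ is a relabelling of $\bt$. The competitor $\bt'$ need not be generic or close to $\bt$. The {\it model} is identified if $\bt$ is generically identified. Some exceptions must be allowed, such as values where two classes have the same distribution.

\head{Split classes} Two distinct classes $g$ and $h$ are {\it split} if there are $F\in\D_g$ and $F'\in\D_h$ such that
\begin{equation}\label{eq:split}
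\mbox{every member of $\D_g\cup\D_h$ is contained in $F$ or in $F'$.}
\end{equation}
Each of $F$ and $F'$ contains at most one generator of the family $\D_g\cup\D_h$, and then equals it. Hence two classes are {\it not} split exactly when one of the following holds.
\begin{itemize}
\item[A1.] The family $\D_g\cup\D_h$ has at least three generators.
\item[A2.] It has two generators, and one of the two classes contains neither.
\end{itemize}

\section{Identification}\label{sec:id}

\subsection{Any number of classes}

Our main result is that split classes are the only structural obstruction.

\begin{theorem}\label{th:main}
Consider the model in Eq.~(\ref{eq:model}).
\begin{itemize}
\item[(a)] If two classes are split, then no $\bt\in\Theta$ is identified, whatever the numbers of levels. Each $\bt$ lies on a nonconstant curve along which $P$ does not change.
\item[(b)] If no two classes are split and every variable has more than $R=(2d)^{3(G-1)}$ levels, then the model is identified. If all classes have the same family, one may take $R=(Gd)^3$.
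\end{itemize}
\end{theorem}

Thus, with enough levels, a mixture is identified if and only if each pair of its classes is. A mixture with a common family is identified if and only if that family has at least three generators. Under conditional independence the generators are the single variables, and we recover the condition $K\geq3$. In general the generators may overlap in any way.

The condition on the levels disappears for continuous comparison scores. Let $\Gamma_k=[0,1]$, read Eq.~(\ref{eq:model}) as a density, and let $\Theta$ be the Banach space of continuous parameters with the supremum norm.

\begin{corollary}\label{cor:cont}
With continuous variables, no $\bt$ is identified if two classes are split. Otherwise the identified values contain a dense $G_\delta$ subset of $\Theta$.
\end{corollary}

\subsection{Matched and unmatched pairs}

With two classes, far fewer levels are needed. If the classes are not split, then neither family contains $[K]$. Let $n$ be the largest size of a set that is minimal outside $\D_1$ or minimal outside $\D_2$. Then $2\leq n\leq d+1$, and $n=2$ when both families are graphical.

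\begin{theorem}\label{th:two}
Let $G=2$. If the classes are not split and every variable has at least $4n-3$ levels, then the model is identified. In particular, with at least five levels per variable, a mixture of any two graphical models is identified if and only if its classes are not split.
\end{theorem}

The bound is close to the best possible. By the constant rank theorem, a model is not identified if $\dim\Theta>|\Gamma|$. With three variables of three levels, the graphical families with generators $[13][23]$ and $[12][23]$ are not split, but they have $15+15$ parameters for 27 cells. So five cannot be replaced by three. Next let $K=n\geq3$, and let both classes contain every proper subset of $[K]$. They are not split, and with $r$ levels per variable
$$\dim\Theta=2\left(r^n-(r-1)^n\right).$$
This exceeds $r^n$ whenever $r\leq n/\log2$. So the bound $4n-3$ cannot be divided by three.

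When there are enough variables, the levels play no role.

\begin{theorem}\label{th:binary}
Let $G=2$, and suppose that $|F\cup F'|\leq K-2$ for all $F\in\D_1$ and $F'\in\D_2$. Then the model is identified for all numbers of levels, including binary comparisons.
\end{theorem}

For instance, suppose that the two classes contain all interactions of orders up to $d_1$ and $d_2$ among $K$ binary variables. The model is identified if $K\geq d_1+d_2+2$, while it has more parameters than cells if $K\leq d_1+d_2$.

\subsection{Mixing proportions and linkage errors}

When two registers of $N$ individuals are compared, the proportion of matched pairs is $1/N$ \cite{dgaa}. A generic statement might conceivably fail at this particular proportion. The next result excludes that possibility.

\begin{corollary}\label{cor:alpha}
Assume the conditions of Theorem~\ref{th:main}(b), Theorem~\ref{th:two} or Theorem~\ref{th:binary}. For every choice of positive mixing proportions, $\bt$ is identified for almost every choice of the class distributions.
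\end{corollary}

The proportions need not be known to the analyst. With two classes, $P$ then determines the linkage weights and both error rates of every rule based on $\bg$, once the labels are assigned. The assignment is automatic when $\D_1\neq\D_2$. Otherwise it is enough to know that the matched pairs are a minority in each stratum.

\section{Examples}\label{sec:examples}

\head{Interactions among unmatched pairs only} Let the matched pairs satisfy conditional independence. The classes are split only when the unmatched family is saturated, or when its generators are a single variable and the set of all the others. Every other choice is identified with enough levels. For $K\geq3$, the unmatched pairs may even have every interaction except the one of highest order.

\head{Names and addresses} Let variables 1 and 2 compare names, and let variables 3 and 4 compare parts of an address, each with five levels. Suppose that name errors are dependent among matched pairs, with generators $[12][3][4]$. Suppose also that address agreements are dependent among unmatched pairs, with generators $[1][2][34]$. There are only 66 parameters for 625 cells, but the classes are split and no value is identified. If the interaction $[23]$ is added to either class, Theorem~\ref{th:two} shows that the model is identified. Thus an additional dependence in the data can restore identification.

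\head{No conditional independence} Take three variables, with generators $[12][13][23]$ in every class. Within a class, no two variables are conditionally independent, in general. With two classes, the model is identified from nine levels onward. With $G$ classes, it is identified when there are more than $8G^3$ levels.

\section{Conclusion}\label{sec:conclusion}

For variables that are continuous or have enough levels, the identification of a log-linear mixture is decided by condition~(\ref{eq:split}). We have not classified all models with few levels. For two classes, the unresolved models have at most $2d+1$ variables, one of which has at most $4d$ levels. We do not know whether four levels suffice for all pairs of graphical models, and the dependence on $G$ in Theorem~\ref{th:main} is probably far from optimal. Finally, identification does not guarantee precision. Estimates can be expected to be unstable near a split submodel, and it would be useful to quantify this for the correlated pairs of an actual linkage.

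\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\begin{description}
\item[Differences and supports:] Elementary facts about the spaces $L(\D)$.
\item[Proof of Theorem 1:] The degeneration, and the passage from local to global uniqueness.
\item[Proof of Theorem 2:] A sharper argument for two classes.
\item[Proof of Theorem 3.]
\item[Proofs of Corollaries 1 and 2.]
\end{description}

\section{Differences and supports}

A {\it box} is a product of nonempty subsets of the $\Gamma_k$; a variable may have a single level in a box. We also use families $\E$ that lack some main effects, including the empty collection, for which $L(\E)=\{0\}$. Restriction to a box maps $L(\E)$ onto the corresponding space for that box. Hence a statement that holds generically on a box holds for the restriction of a generic $\bt$.

For $A\subset[K]$ and cells $\bg,\bg'$, define
$$\partial_Af(\bg,\bg')=\sum_{B\subset A}(-1)^{|B|}f(\bg'_B,\bg_{[K]\setminus B}).$$
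Then
\begin{equation}\label{eq:diff}
f\in L(\E)\iff\partial_Af=0\ \mbox{ for all }A\notin\E.
\end{equation}
Indeed, $\partial_A$ annihilates any function that does not depend on some variable of $A$. Conversely, $f(\bg')=\sum_A(-1)^{|A|}\partial_Af(\bg,\bg')$, and for fixed $\bg$ the term indexed by $A$ depends only on $\bg'_A$. The operator $\partial_A$ is a tensor product of operators acting on single variables. Computing its rank gives
\begin{equation}\label{eq:count}
\frac{\dim L(\E)}{|\Gamma|}\leq1-\prod_{k\in A}\left(1-\frac1{r_k}\right)\qquad\mbox{if }A\notin\E.
\end{equation}

Let $\E^F=\{A:A\cup F\in\E\}$. This family is empty when $F\notin\E$, and $(\E^F)^{F'}=\E^{F\cup F'}$. For nonempty $F$, call $Y\subset\Gamma_F$ {\it determining} if the only function $u$ on $\Gamma_F$ that vanishes on $Y$ and satisfies $\partial_Fu=0$ is zero.

\begin{lemma}\label{lem:support}
Let $F$ be nonempty.
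\begin{itemize}
\item[(a)] If $Y$ is determining and $f\in L(\E)$ vanishes whenever $\bg_F\in Y$, then $f\in L(\E^F)$.
\item[(b)] If $r_k\geq2$ for all $k\in F$, then the complement of a point of $\Gamma_F$ is determining.
\item[(c)] Let $m\geq2$ and, for $k\in F$, let $\nu_k$ map $\Gamma_k$ onto the integers modulo $m|F|$. Then $\Gamma_F$ is partitioned into the determining sets
$$Y_s=\Big\{\bg_F:\sum_{k\in F}\nu_k(\gamma_k)\in\{(s-1)|F|+1,\ldots,s|F|\}\Big\},\qquad s=1,\ldots,m.$$
\end{itemize}
\end{lemma}

\pf (a) Let $A\cup F\notin\E$. Fix the coordinates of $\bg$ and $\bg'$ outside $F$, and view $u=\partial_{A\setminus F}f$ as a function of $\bg_F$. It vanishes on $Y$, and $\partial_Fu=\partial_{A\cup F}f=0$. Hence $u=0$, so $\partial_Af=\partial_{A\cap F}u=0$. Now apply Eq.~(\ref{eq:diff}).

(b) Let $\bg$ be the omitted point, and let $\bg'$ differ from it in every coordinate. Then $0=\partial_Fu(\bg,\bg')=u(\bg)$.

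(c) Suppose that $\partial_Fu=0$ and that $u$ vanishes where $\sum_k\nu_k(\gamma_k)\in\{t+1,\ldots,t+|F|\}$. Given $\bg$ with sum $t$, choose $\bg'$ with $\nu_k(\gamma_k')=\nu_k(\gamma_k)+1$ for all $k\in F$. Again $0=\partial_Fu(\bg,\bg')=u(\bg)$. So the supposition holds with $t-1$ in place of $t$, and repeating the argument gives $u=0$. \QED

\section{Proof of Theorem 1}

Part (a) is a direct construction. For part (b), Lemma~\ref{lem:degenerate} leads to local identification. Lemma~\ref{lem:global} then shows that a competitor can only permute the classes within each cell, and Lemma~\ref{lem:labels} shows that such a permutation is a relabelling.

\subsection{Split classes}

Let $F\in\D_g$ and $F'\in\D_h$ satisfy condition~(\ref{eq:split}). In each of $\theta_g$ and $\theta_h$, separate the terms whose interaction lies in $F$ from the other terms. This gives $p_g=ab$ and $p_h=a'b'$, where $a,a'$ are positive functions of $\bg_F$ and $b,b'$ are positive functions of $\bg_{F'}$. Moreover $\log b\in L(\D_g)$ and $\log a'\in L(\D_h)$. For every $t$,
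\begin{equation}\label{eq:curve}
p_g+p_h=(a+ta')\,b+a'\,(b'-tb).
\end{equation}
For small $|t|$, both products are positive. The first belongs to the model of class $g$ because $F\in\D_g$, and the second belongs to that of class $h$ because $F'\in\D_h$. At a given cell, the first product takes infinitely many values as $t$ varies, whereas relabellings allow at most $G$ values. This proves part (a).

\subsection{Local identification}

A {\it state} is a list $(\E_1,\ldots,\E_G)$ of families. It is {\it free at $\bt$} on a box if, on that box,
\begin{equation}\label{eq:free}
\sum_gp_g\ell_g=0\ \mbox{ with }\ell_g\in L(\E_g)\quad\Longrightarrow\quad\ell_1=\cdots=\ell_G=0.
\end{equation}
Whatever the state, $\bt$ ranges over the original space $\Theta$. For the state $(\D_1,\ldots,\D_G)$, freeness means that the differential of $\bt\mapsto P$ is injective.

We say that a state is {\it free with levels} $(r_k)$ if it is free at some $\bt$ on a box of this size. Freeness is the nonvanishing of a minor that is analytic in $\bt$, so it then holds generically. It also holds with larger levels, because a larger box is covered by boxes of the given size. A state with at most one nonempty family is free with any levels.

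\begin{lemma}\label{lem:degenerate}
Let $F$ be nonempty. Partition the classes into groups $Q_1,\ldots,Q_m$, with $m\geq2$, such that $F\in\D_g$ for all $g\notin Q_1$. Given a state, define its $s$-th successor by keeping $\E_g$ for $g\in Q_s$ and replacing $\E_g$ by $\E_g^F$ for $g\notin Q_s$. If all $m$ successors are free with levels $(r_k)$, then the state is free once $r_k$ is multiplied by $m|F|$ for each $k\in F$.
\end{lemma}

\pf For $k\in F$, divide the levels into $m|F|$ packets of size $r_k$, and let $\nu_k$ give the number of the packet. Regard the sets $Y_s$ of Lemma~\ref{lem:support}(c) as sets of cells of the whole table. Each is a union of boxes with levels $(r_k)$. Choose a generic $\bt$, so that for every $s$ the $s$-th successor is free at $\bt$ on each of these boxes in $Y_s$.

For $\varepsilon>0$, let $v_s$ equal 1 on $Y_s$ and $\varepsilon$ elsewhere. Write $s(g)$ for the index of the group of $g$. The function $p_gv_{s(g)}/v_1$ belongs to the model of class $g$, since either $s(g)=1$ or $F\in\D_g$.

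Suppose that the state is not free. Then, for each $\varepsilon$, there are $\ell_g^\varepsilon\in L(\E_g)$, not all zero, such that
$$\sum_gp_gf_g^\varepsilon=0,\qquad f_g^\varepsilon=v_{s(g)}\ell_g^\varepsilon.$$
Normalize so that $\max_g\|f_g^\varepsilon\|_\infty=1$. Along a sequence $\varepsilon\to0$, the $f_g^\varepsilon$ converge to functions $f_g$, not all zero, with $\sum_gp_gf_g=0$.

On a box in $Y_{s(g)}$ we have $f_g^\varepsilon=\ell_g^\varepsilon$, so the restriction of $f_g$ belongs to $L(\E_g)$. Next, $\varepsilon\ell_g^\varepsilon$ equals $\varepsilon f_g^\varepsilon$ on $Y_{s(g)}$ and $f_g^\varepsilon$ elsewhere. Its limit belongs to $L(\E_g)$, vanishes on $Y_{s(g)}$, and equals $f_g$ elsewhere. By Lemma~\ref{lem:support}(a), this limit belongs to $L(\E_g^F)$.

Consequently, on each box in $Y_s$, the $f_g$ belong to the spaces of the $s$-th successor. Freeness makes them vanish on every box, which is a contradiction. \QED

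Starting from $(\D_1,\ldots,\D_G)$, repeated use of the lemma produces states of the form $\E_g=\D_g^{C_g}$. Each step adds $F$ to $C_g$ for all classes outside one group. Call class $g$ {\it active} if $C_g\in\D_g$, that is, if $\E_g$ is nonempty. A class that is inactive remains so.

Assume that no two classes are split. We claim that such a state with at most $j$ active classes is free with $(2d)^{3(j-1)}$ levels per variable. This is clear for $j=1$. For the induction step, take two active classes $g$ and $h$. Select three generators of $\D_g\cup\D_h$, or all of them if there are fewer. Apply Lemma~\ref{lem:degenerate} to each selected generator $F$ in turn, with $m=2$, where $Q_2$ consists of one of $g,h$ whose family contains $F$.

The classes $g$ and $h$ are always in different groups. Hence, in every resulting state, each selected generator lies in $C_g$ or in $C_h$. The two classes cannot both remain active. Indeed, two members of $\D_g\cup\D_h$ cannot contain three of its generators, and if all the generators were selected, then $C_g$ and $C_h$ would satisfy condition~(\ref{eq:split}). So every resulting state has at most $j-1$ active classes. There are at most three steps, and each multiplies the levels by at most $2d$. This proves the claim.

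If all classes have the same family, select three of its generators and use $m=G$ groups of one class each. The preceding argument then applies to all pairs at once, and at most one class remains active after three steps. In both cases,
\begin{equation}\label{eq:local}
(\D_1,\ldots,\D_G)\mbox{ is free with $R$ levels per variable.}
\end{equation}

\subsection{Global identification}

Call $\bt'$ a {\it cellwise permutation} of $\bt$ if, for every cell $\bg$, the list $(\theta_g'(\bg))_g$ is a permutation of $(\theta_g(\bg))_g$.

We use the following standard facts about semialgebraic sets and maps \cite[chaps. 2, 4, 6 and 7]{vdd}. Images of semialgebraic sets are semialgebraic. Taking an image does not increase the dimension, and preserves it when the fibres are finite. Taking the closure preserves the dimension. Finally, a semialgebraic relation has a semialgebraic selection, which on a manifold is of class $C^K$ outside a subset of lower dimension.

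\begin{lemma}\label{lem:global}
Suppose that $(\D_1,\ldots,\D_G)$ is free with levels $(r_1,\ldots,r_k-1,\ldots,r_K)$ for each $k$. Then, for generic $\bt$, every $\bt'$ that gives the same $P$ is a cellwise permutation of $\bt$.
\end{lemma}

\pf {\it Step 1: a smooth competitor.} In the coordinates $(p_g)$, the space $\Theta$ is a semialgebraic manifold by Eq.~(\ref{eq:diff}), and the map $\Phi:\bt\mapsto P$ is semialgebraic. Let $\Theta_0$ be the set of $\bt$ at which the state is free on every box obtained by deleting one level of one variable. Its complement has lower dimension. These boxes cover $\Gamma$, so $\Phi$ is an immersion on $\Theta_0$. Its fibres in $\Theta_0$ are discrete and semialgebraic, hence finite. It follows that $\Phi^{-1}(\Phi(\Theta\setminus\Theta_0))$ has lower dimension.

The set of $\bt$ where the conclusion fails is semialgebraic. Suppose that it has full dimension. Then there are an open ball $V\subset\Theta$ and a $C^K$ map $\bt\mapsto\bt'$ from $V$ to $\Theta_0$, such that $\Phi(\bt')=\Phi(\bt)$ and $\bt'$ is never a cellwise permutation of $\bt$.

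{\it Step 2: the competitor acts cell by cell.} Fix a point of $V$, and let $J_{gh}:L(\D_h)\to L(\D_g)$ be the differential of $\theta_g'$ with respect to $\theta_h$. Differentiating $\Phi(\bt')=\Phi(\bt)$ gives
$$\sum_gp_g'\,J_{gh}\ell=p_h\ell,\qquad\ell\in L(\D_h).$$
Take $\ell=I_{\bm c}$, the indicator of $\{\bg_F=\bm c\}$, for a nonempty $F\in\D_h$. For each $k\in F$, the right-hand side vanishes on the box $\{\gamma_k\neq c_k\}$. Since $\bt'\in\Theta_0$, so does every $J_{gh}I_{\bm c}$. Thus $J_{gh}I_{\bm c}$ is supported on $\{\bg_F=\bm c\}$. Summing over $\bm c$ shows that $J_{gh}I_{\bm c}=(J_{gh}1)I_{\bm c}$. These indicators span $L(\D_h)$, so $J_{gh}$ is multiplication by the function $J_{gh}1$.

In particular, $\theta_g'(\bg)$ has zero derivative in every direction that leaves $\theta_1(\bg),\ldots,\theta_G(\bg)$ unchanged. Since $V$ is convex,
$$\theta_g'(\bg)=\psi_{g,\bg}\big(\theta_1(\bg),\ldots,\theta_G(\bg)\big),$$
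where $\psi_{g,\bg}$ is a $C^K$ function on an open convex subset of $\R^G$.

{\it Step 3: the functions $\psi_{g,\bg}$ are polynomials.} Fix a cell $\bm c\in\Gamma$ and classes $h_1,\ldots,h_K$. Differentiate $\theta_g'$ a total of $K$ times, the $k$-th time by moving $\theta_{h_k}$ in the direction of the main effect $I(\gamma_k=c_k)$. The result belongs to $L(\D_g)$. It vanishes outside the cell $\bm c$, where it equals the partial derivative of $\psi_{g,\bm c}$ with respect to the arguments $h_1,\ldots,h_K$.

We have $[K]\notin\D_g$, since otherwise $\ell_h=1$ and $\ell_g=-p_h/p_g$, for some $h\neq g$, would contradict freeness. By Lemma~\ref{lem:support}(a) and (b), the only element of $L(\D_g)$ supported on one cell is zero. Hence all partial derivatives of order $K$ of $\psi_{g,\bm c}$ vanish.

{\it Step 4: conclusion.} For each cell, the identity
$$\sum_{g=1}^G\exp\big(\psi_{g,\bg}(t_1,\ldots,t_G)\big)=\sum_{h=1}^G\exp(t_h)$$
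holds on an open set, and hence on all of $\R^G$. Exponentials of real polynomials with nonconstant differences are linearly independent, as one sees by comparing their growth along a generic ray. All terms on the left are positive, so each $\psi_{g,\bg}$ equals some $t_h$ plus a constant, and every $h$ occurs. There are $G$ terms on each side. Therefore each $h$ occurs once and the constants are zero. So $\bt'$ is a cellwise permutation of $\bt$, which contradicts Step 1. \QED

\begin{lemma}\label{lem:labels}
For generic $\bt$, every cellwise permutation of $\bt$ that belongs to $\Theta$ is a relabelling.
\end{lemma}

\pf There are finitely many assignments $\bg\mapsto\sigma_{\bg}$. For each one, the values $\bt$ whose permuted version belongs to $\Theta$ form a linear subspace. Discard the proper subspaces, and consider an assignment for which the subspace is all of $\Theta$.

Let $u$ be the indicator of $\{\bg:\sigma_{\bg}(g)=h\}$, and suppose that $u\neq0$. Setting every component of $\bt$ other than $\theta_h$ to zero gives $uL(\D_h)\subset L(\D_g)$. Let $F$ be a generator of $\D_h$. By Lemma~\ref{lem:support}(a) and (b), we have $uI_{\bm c}\in L(\D_g^F)$ for every $\bm c\in\Gamma_F$. One of these functions is nonzero, so $F\in\D_g$. Thus $\D_{\sigma_{\bg}(g)}\subset\D_g$ for all $g$ and $\bg$. Following the cycles of $\sigma_{\bg}$ shows that these inclusions are equalities.

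Now $F$ is a generator of $\D_g$, so $L(\D_g^F)$ consists of the functions of $\bg_F$. Hence $u=\sum_{\bm c}uI_{\bm c}$ depends only on $\bg_F$. This holds for every generator, so $u$ depends only on $\bg_{S_g}$. \QED

If every variable has more than $R$ levels, then Eq.~(\ref{eq:local}) gives the hypothesis of Lemma~\ref{lem:global}. Together with Lemma~\ref{lem:labels}, this proves part (b) of the theorem. \QED

\section{Proof of Theorem 2}

Write $p=p_1$, $q=p_2$, $w=q/p$ and $\D=\D_1\cup\D_2$. Let $\bt$ be generic, and let $p'+q'=p+q$ be any decomposition in the model. The function $\log w$ is generic in $L(\D)$, so it takes distinct values at distinct cells. An {\it $A$-slice} is obtained by fixing the variables outside $A$, and a {\it $k$-line} is a $\{k\}$-slice. We show that $p'$ is a linear combination of $p$ and $q$, first on lines and then on larger slices.

We use Terracini's lemma in the following form. On any box, for generic $\bt$ and for every decomposition $(p',q')$,
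\begin{equation}\label{eq:terracini}
p'L(\D_1)+q'L(\D_2)\subset{\cal T}:=pL(\D_1)+qL(\D_2).
\end{equation}
Indeed, $p+q$ is generically a nonsingular point of the Zariski closure of the model, with tangent space ${\cal T}$. The left-hand side consists of tangent vectors to curves in the model through that point.

\begin{lemma}\label{lem:lines}
Let $A\notin\D$ and $A\setminus\{k\}\in\D$. Then $p'$ is a linear combination of $p$ and $q$ on each $k$-line. If $A\setminus\{k\}\notin\D_2$, then $p'$ is proportional to $p$ on each $k$-line.
\end{lemma}

\pf Put $r=4n-3$ and $\rho=(1-1/r)^{n-1}$, so that $\rho\geq(3n-2)/(4n-3)>3/4$.

First suppose that $A\setminus\{k\}$ belongs to both families. Work on an $A$-slice, keeping only three levels of variable $k$. Each family excludes a subset of $A$ that contains $k$ and has at most $n$ elements. By Eq.~(\ref{eq:count}), each $L(\D_g)$ has relative codimension at least $2\rho/3>1/2$ on this box. Hence ${\cal T}$ is a proper subspace of the functions on the box.

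Let $W$ be the space of functions supported on a given $k$-line of the box. The generic dimension of ${\cal T}+W$ is the same for all these lines, because permutations of levels preserve the model. It exceeds $\dim{\cal T}$, since the spaces $W$ span all functions. Thus $\dim({\cal T}\cap W)\leq2$ for every line. The indicator of a line belongs to both $L(\D_1)$ and $L(\D_2)$. By Eq.~(\ref{eq:terracini}), its products with $p$, $q$ and $p'$ lie in ${\cal T}\cap W$. The first two are independent, so $p'$ is a linear combination of $p$ and $q$ on any three cells of a $k$-line. Any two cells determine the coefficients, so the same holds on the whole line.

Now suppose that $A\setminus\{k\}\in\D_1\setminus\D_2$, and keep only two levels of variable $k$. The relative codimension of $L(\D_1)$ is at least $\rho/2$. That of $L(\D_2)$ is at least $\rho(1-1/r)$, because $\D_2$ excludes a subset of $A\setminus\{k\}$ with at most $n$ elements. For $n\geq2$, their sum is at least
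$$\frac{3n-2}{4n-3}\left(\frac32-\frac1{4n-3}\right)=1+\frac{4n^2-9n+4}{2(4n-3)^2}>1.$$
As before, $\dim({\cal T}\cap W)\leq1$. So $p'$ and $p$ are proportional on any two cells of a $k$-line. If the roles of the families are reversed, then $q'$ is proportional to $q$, and $p'=p+q-q'$ is again a linear combination of $p$ and $q$. \QED

When the lemma applies, write $p'=a_kp+b_kq$, where $a_k$ and $b_k$ are constant on $k$-lines.

\begin{lemma}\label{lem:rigid}
If such representations exist for distinct $k$ and $l$ with $\{k,l\}\in\D$, then $(a_k,b_k)=(a_l,b_l)$.
\end{lemma}

\pf On a $\{k,l\}$-slice, the functions $u=a_k-a_l$ and $v=b_k-b_l$ satisfy
$$\partial_{\{k,l\}}u=\partial_{\{k,l\}}v=0,\qquad u+vw=0.$$
Here $w$ is a generic positive function on the slice. It therefore suffices to find one real function $w$ for which this linear system has only the zero solution. Both variables have at least four levels, so Lemma~\ref{lem:support}(c) partitions the slice into determining sets $Y_1$ and $Y_2$. Let $w$ be the indicator of $Y_1$. Then $u$ vanishes on $Y_2$, hence everywhere. Next $v$ vanishes on $Y_1$, hence everywhere. \QED

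\begin{lemma}\label{lem:constants}
If $A\notin\D$ and $p'=ap+bq$ on an $A$-slice, with constants $a$ and $b$, then $(a,b)=(1,0)$ or $(0,1)$.
\end{lemma}

\pf Consider a box in the slice with two levels for each variable of $A$. Its cells are even or odd according to their sign in $\partial_A$. Since $\partial_A\log(p'/p)=0$, either $a=0$ or $b/a$ is a root of
$$z\longmapsto\prod_{\bg\ {\rm even}}(1+zw(\bg))-\prod_{\bg\ {\rm odd}}(1+zw(\bg)).$$
This polynomial is nonzero because the values of $w$ are distinct. Take two such boxes that use disjoint levels of some variable. A main effect can multiply $w$ by any positive constant on the second box without changing it on the first, and this rescales the roots of the second polynomial. Generically, therefore, the two polynomials have no common nonzero root. So $ab=0$.

The same argument applies to $q'=(1-a)p+(1-b)q$, because $A$ belongs to neither family. It gives $(1-a)(1-b)=0$. \QED

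By Lemma~\ref{lem:labels}, it remains to show that $p'$ equals $p$ or $q$ at every cell.

\head{Case A2} Let the generators of $\D$ be $F$ and $F'$, and assume that neither belongs to $\D_2$. Choose $k\in F\setminus F'$ and $l\in F'\setminus F$, so that $\{k,l\}\notin\D$. Apply Lemma~\ref{lem:lines} to $F'\cup\{k\}$ and to $F\cup\{l\}$. It shows that $p'/p$ is constant on each $\{k,l\}$-slice. Lemma~\ref{lem:constants} then gives $p'=p$.

\head{Case A1} Let $H$ be the graph whose edges are the pairs outside $\D$. If $H$ contains a triangle, then $p,q,p',q'$ are three-way arrays of rank one on the corresponding slices. By Kruskal's theorem \cite{kruskal}, a sum of two such arrays determines its two terms when their factors are nonproportional in each of the three directions. This holds generically for $p$ and $q$, so the result follows.

Assume that $H$ has no triangle. We look for a set $A\notin\D$ such that Lemma~\ref{lem:lines} applies to each of its variables, and such that the pairs in $\D$ form a connected graph on $A$. A minimal set outside $\D$ with at least three elements has these properties. So do four vertices on which $H$ induces a path or two disjoint edges. Indeed, each of these vertices belongs to a pair outside $\D$, and the complementary graph is a path or a cycle.

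One of these sets exists. Otherwise $\D$ is graphical, and $H$ has no triangle, no induced path on four vertices and no induced pair of disjoint edges. Take an edge $\{k,l\}$ of $H$. The neighbours of $k$ and the neighbours of $l$ form disjoint independent sets. All edges between these two sets are present, since a missing one would give an induced path. An edge at any other vertex would give an induced path or two disjoint edges with $\{k,l\}$. Thus $H$ is a complete bipartite graph together with isolated vertices. Then $\D$ has two generators, which contradicts A1.

For such a set $A$, Lemma~\ref{lem:rigid} and connectedness show that $(a_k,b_k)$ is the same for all $k\in A$. This pair of functions is therefore constant on each $A$-slice, and Lemma~\ref{lem:constants} completes the proof. \QED

\section{Proof of Theorem 3}

Fix $k$. Apply Lemma~\ref{lem:degenerate} with the groups $\{1\}$ and $\{2\}$, and with $F=\{l\}$ for each $l\neq k$ in turn. In every resulting state, $C_1\cup C_2=[K]\setminus\{k\}$. By hypothesis at most one class is active, so this state is free with one level per variable. Hence $(\D_1,\D_2)$ is free with one level for variable $k$ and two levels for each other variable. This holds for every $k$, so Lemmas~\ref{lem:global} and~\ref{lem:labels} apply. \QED

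\section{Proofs of Corollaries 1 and 2}

\head{Corollary 1} Eq.~(\ref{eq:diff}) and its proof hold for continuous functions. They show that $L(\D_g)$ is closed and that its elements are sums of continuous terms. For split classes, Eq.~(\ref{eq:curve}) applies for small $|t|$ by compactness.

Otherwise consider the countably many finite boxes with rational coordinates and more than $R$ levels per variable. For each box, take the closed null set given by Theorem~\ref{th:main}, and add the values for which two components agree at some cell. Restriction to the box is a continuous linear map, which is onto by multilinear interpolation, and hence open. The preimage of the exceptional set is therefore closed and nowhere dense. By Baire's theorem, the values $\bt$ outside all these preimages form a dense $G_\delta$ set.

For such a $\bt$, any competitor $\bt'$ is a relabelling on every one of the boxes. The permutation at a rational cell is unique, so these relabellings agree with one another. Consider the classes that have a given family, and let $S$ be their common set $S_g$. For each rational value of $\bg_S$, continuity shows that $\bt'$ permutes these components by one permutation on the whole stratum. Any other value of $\bg_S$ is the limit of rational values that share a permutation, so the same is true there. Hence $\bt'$ is a relabelling. \QED

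\head{Corollary 2} Let $B$ be the null set of unidentified values. It is invariant under adding one function $t(\gamma_1)$ to all the $\theta_g$. Let $\Theta_{\bm\alpha}$ be the connected analytic manifold of parameters with the given mixing proportions, and consider the map
$$\Theta_{\bm\alpha}\times\R^{\Gamma_1}\longrightarrow\Theta,\qquad(\bt,t)\longmapsto(\theta_1+t,\ldots,\theta_G+t).$$
The tangent space of $\Theta_{\bm\alpha}$ is the kernel of $(\ell_g)_g\mapsto(\sum_{\bg}p_g(\bg)\ell_g(\bg))_g$. So the map is a submersion wherever the $G$ marginal distributions of $\gamma_1$ under $\bt$ are linearly independent. Under each of the three theorems we have $r_1\geq G$. Independence thus holds at some point of $\Theta_{\bm\alpha}$, and almost everywhere by analyticity. It follows that the preimage of $B$ is null. This preimage is $(B\cap\Theta_{\bm\alpha})\times\R^{\Gamma_1}$, so $B\cap\Theta_{\bm\alpha}$ is null in $\Theta_{\bm\alpha}$. \QED

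\end{document}
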